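# Adaptive Filters: Which Curves of Convergence Rate Versus Loop Gain Are Possible?

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a fixed input, the rate of convergence of the normalized gradient adaptive filter with $n\ge2$ coefficients is a function of the loop gain $K$, $0<K<2$. The question considered is which functions can occur. It is shown that the uniform rate always has the form**

$$f(K)=\int_0^2\ln\left|\frac{K+L-KL}{K-L}\right|d\nu(L)\;\le\;-\frac1n\ln|1-K|$$

**for a positive measure $\nu$, and that the mixing constant of the input is a moment of $\nu$. Conversely, every such function is a pointwise limit of the rates of periodic mixing inputs, which may be taken from a tapped delay line if $n$ is even. Every such function is also exactly the rate, measured from time zero, of a single input that need not be mixing. The $n$ modal rates of periodic inputs are characterized jointly, up to limits, for $K\ne1$. It follows that a rate maintained over an interval of gains forces a sharp lower bound at all other gains, and that a rate curve can have any finite number of peaks, arbitrarily close to prescribed gains.**

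## I. INTRODUCTION

Weiss and Mitra [1] bounded the rate of convergence of an adaptive filter from both sides in order to locate the best loop gain. For the inputs to which both of their bounds apply, the bounds rise like $K$ and then fall like $1/K$, and the true curve lies between them. This paper asks what the true curve can be. In particular, how are the rates of one input at different gains related?

### A. The Adaptation Algorithm and Its Rate Curve

An *input* is a sequence of unit vectors $x(0),x(1),\dots$ in $R^n$, $n\ge2$. In the noise-free identification problem of [1], the misalignment satisfies

$$r(t+1)=[I-Kx(t)x'(t)]\,r(t),\tag{1}$$

where the prime denotes transposition. Let $Y(t,s)$ be the fundamental matrix, so that $r(t)=Y(t,s)r(s)$. Using the spectral norm, put

$$u_{s,N}(K)=-\frac1N\ln\|Y(s+N,s)\|,\tag{2}$$

$$b(K)=\lim_{N\to\infty}\inf_s u_{s,N}(K),\qquad \bar b(K)=\liminf_{N\to\infty}u_{0,N}(K).\tag{3}$$

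The *uniform rate* $b$ is the supremum of the exponents $\beta$ for which $\|r(s+N)\|\le\text{const}\cdot e^{-\beta N}\|r(s)\|$ for all solutions and all $s,N$. The rate $\bar b$ is measured from time zero only. For an input of period $N$, both equal $-N^{-1}\ln\sigma$, where $\sigma$ is the spectral radius of $Y(N,0)$.

Let $\alpha_{s,T}$ be the smallest eigenvalue of $T^{-1}\sum_{t=s}^{s+T-1}x(t)x'(t)$. The *mixing constant* is

$$\alpha=\sup_T\inf_s\alpha_{s,T}.\tag{4}$$

The input is mixing in the sense of [1], or persistently exciting, exactly when $\alpha>0$. For a periodic input, $\alpha$ is the smallest eigenvalue of the average of $xx'$ over a period.

### B. Summary of Results

Call $f:(0,2)\to[0,\infty]$ a *potential* if

$$f(K)=\int_0^2\ln\left|\frac{K+L-KL}{K-L}\right|d\nu(L)\tag{5}$$

for a positive measure $\nu$ on the open interval $(0,2)$. Call it *admissible* if also

$$f(K)\le-\frac1n\ln|1-K|.\tag{6}$$

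Write $A(f)=\int(2-L)L^{-1}d\nu(L)$.

i) For every input, $b$ is admissible and $A(b)=\alpha$. The rate $\bar b$ agrees with an admissible function outside a set of logarithmic capacity zero (Section II).

ii) Every admissible $f$ is a pointwise limit of the rates of periodic mixing inputs whose mixing constants tend to $A(f)$. For even $n$, delay-line inputs suffice. There is also a single input with $\bar b=f$ at every gain (Section III).

iii) For a periodic input, the sum of the $j$ smallest modal rates is a potential for every $j$. Up to pointwise limits at $K\neq1$, the only other constraints are the ordering of the rates and their total (Section IV).

iv) If $b\ge\beta$ on an interval of gains, then $b$ is bounded below at every gain by an explicit elliptic integral. The bound is best possible and does not involve the mixing time $T$. It extends one side of the $K$ and $1/K$ law of [1] to every input (Section V-A).

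v) A periodic input with arbitrarily small $\alpha>0$ can be fast at finitely many prescribed gains and arbitrarily slow away from them (Section V-B).

The constructions give no control of the period or of $T$, and the single input in ii) need not be mixing. We do not decide whether every admissible function equals the *uniform* rate of some input exactly.

### C. Applications

With a periodic input, (1) is the cyclic Kaczmarz method with relaxation parameter $K$. Successive over-relaxation (SOR) on a positive definite matrix is equivalent to the case in which the period equals $n$. The necessary conditions below therefore apply to both methods, and (6) becomes Kahan's bound for SOR [2]. Our converse results use long periods and make no claim about nonsingular SOR.

### D. Known Theoretical Results

The bounds of [1] adapt those of Sondhi and Mitra [3] for continuous time. Chitour, Mason, and Prandi [4] determined the order of the worst rate over a class of persistently exciting inputs in fixed dimension. Oswald and Zhou [5] bounded the rate of the relaxed Kaczmarz method, and Yu and Diakonikolas [6] recently obtained tight bounds for $K=1$. These results treat one gain at a time. The whole curve is known for special structures, notably Young's consistently ordered matrices [2]. We know of no description of the set of all curves. The question resembles the one answered for GMRES, as a function of the iteration number, in [7].

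Several tools are borrowed. Subharmonicity of spectral radii and Lyapunov exponents in a parameter is classical [8], [9]. Lemma 2 is the Blaschke–Potapov factorization familiar from lossless filter banks [10]. Completing a prescribed trace to a $2\times2$ unitary polynomial matrix is the device used in quantum signal processing [11]. Lemma 3 is a real polynomial version of the representation of distinguished varieties due to Agler and McCarthy [12], [13]. What connects these tools to (1) is that $1-K$ plays the part of the delay variable of a lossless filter bank.

### E. A Change of Variable

We use the variables

$$q=1-K,\qquad \mu=\frac K{2-K}=\frac{1-q}{1+q},$$

and keep the same symbol for a function of $K$, $q$, or $\mu$. The disk $|q|<1$ corresponds to the half-plane $\operatorname{Re}\mu>0$. Put

$$g(\mu,w)=\ln\left|\frac{\mu+\bar w}{\mu-w}\right|,\qquad c(\mu)=g(\mu,1)=-\ln|q|.\tag{7}$$

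Thus $g$ is the Green function of the half-plane. With $\lambda=L/(2-L)$, the definitions of Section I-B become

$$f(\mu)=\int_0^\infty g(\mu,\lambda)\,d\nu(\lambda),\qquad f\le c/n,\qquad A(f)=\int_0^\infty\frac{d\nu(\lambda)}\lambda .$$

## II. FORM OF THE RATE CURVE

### A. Preliminaries on Potentials

Let $\mu>0$. The function $w\mapsto\ln|(\mu+w)/(\mu-w)|$ is the Poisson integral of its values on the real axis, and those values are odd. Hence, for nonreal $w$ with $\operatorname{Re}w>0$,

$$g(\mu,w)=\int_0^\infty g(\mu,\lambda)\,\frac{|\operatorname{Im}w|}{\pi}\left[\frac1{|\lambda-w|^2}-\frac1{|\lambda+w|^2}\right]d\lambda .\tag{8}$$

The bracket is positive.

*Lemma 1:* Suppose $u$ is superharmonic on $\operatorname{Re}\mu>0$ and $0\le u\le c$. Then the restriction of $u$ to $\mu>0$ is a potential.

*Proof:* By the Riesz decomposition theorem [14], $u=h+\int g(\cdot,w)\,d\tilde\nu(w)$, where $\tilde\nu\ge0$ and $h$ is the greatest harmonic minorant of $u$. We have $0\le h\le c$, and $c$ tends to zero on the imaginary axis and at infinity. So $h=0$. Now apply (8) to the nonreal part of $\tilde\nu$ and interchange the integrations. □

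Next put $w=\epsilon+iy$ in (8), divide by $2\epsilon$, and let $\epsilon\to0$. Since $g(\mu,\lambda)=g(\lambda,\mu)$, integration against $\nu$ gives, for every potential $f$ and every $y>0$,

$$D_yf\triangleq\frac{2y}\pi\int_0^\infty\frac{\mu f(\mu)\,d\mu}{(\mu^2+y^2)^2}=\int_0^\infty\frac{\lambda\,d\nu(\lambda)}{\lambda^2+y^2}.\tag{9}$$

The right side is a Stieltjes transform in $\lambda^2$, so an admissible $f$ determines $\nu$. It also increases to $A(f)$ as $y\downarrow0$.

The left side integrates $f/\mu$ against a weight of mass $1/2$ that concentrates at zero. If $f$ is admissible, the contribution from $\mu>\delta$ is $O(y)$ for fixed $\delta>0$. Since $K\sim2\mu$, we obtain

$$\liminf_{K\to0}\frac{f(K)}K\le A(f)\le\limsup_{K\to0}\frac{f(K)}K.\tag{10}$$

Finally, applying $D_y$ to $f\le c/n$ gives

$$\int_0^\infty\frac{\lambda\,d\nu(\lambda)}{\lambda^2+y^2}\le\frac1{n(1+y^2)}.\tag{11}$$

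### B. Derivation of the Representation

Allow $K$ to be complex with $|q|<1$. The matrix $I-Kxx'$ is normal, with one eigenvalue equal to $q$ and the others equal to one. Hence $Y(s+N,s)$ is a polynomial in $q$ with norm at most one and determinant $q^N$. The logarithm of the norm of an analytic matrix is subharmonic. Therefore $u_{s,N}$ is superharmonic, and

$$0\le u_{s,N}\le c/n.\tag{12}$$

For fixed $N$ these matrix polynomials have bounded coefficients, so $\sup_s\|Y(s+N,s)\|$ is continuous. Thus $b_N=\inf_su_{s,N}$ is continuous with values in $[0,\infty]$. It inherits the mean-value inequality and is superharmonic.

The sequence $Nb_N$ is superadditive. Hence the limit $b$ in (3) exists, equals $\sup_Nb_N$, and is the increasing limit of $b_1,b_2,b_4,\dots$. It follows that $b$ is superharmonic. By (12) and Lemma 1, both $b$ and every $u_{s,N}$ are admissible.

To identify $A(b)$, note that for fixed $N$,

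$$Y(s+N,s)=I-K\sum_{t=s}^{s+N-1}x(t)x'(t)+O(K^2)$$

uniformly in $s$. Hence $u_{s,N}/K\to\alpha_{s,N}$ uniformly in $s$ as $K\downarrow0$, and (10) gives $A(u_{s,N})=\alpha_{s,N}$. Since $b\ge b_N$ for every $N$,

$$A(b)\ge\liminf_{K\to0}b/K\ge\alpha .$$

For the reverse inequality choose $s_N$ with $\alpha_{s_N,N}\le\alpha+1/N$. Then $b\le\liminf_Nu_{s_N,N}$, and Fatou's lemma gives

$$D_yb\le\liminf_N D_yu_{s_N,N}\le\liminf_N A(u_{s_N,N})\le\alpha .$$

Letting $y\to0$ yields $A(b)\le\alpha$.

For $\bar b$ we use the Brelot–Cartan theorem [15, Sec. 3.4]. It states that the lower limit of a sequence of nonnegative superharmonic functions, if finite somewhere, agrees with its lower semicontinuous regularization outside a set of capacity zero, and that the regularization is superharmonic. Lemma 1 applies to this regularization. We have proved the following.

*Proposition 1:* For every input, $b$ is admissible and

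$$A(b)=\liminf_{K\to0}b(K)/K=\alpha .$$

The rate $\bar b$ agrees with an admissible function outside a set of logarithmic capacity zero.

In particular $b$ is positive everywhere if $\alpha>0$, and zero everywhere otherwise. This recovers the convergence criterion of [1].

## III. SYNTHESIS OF INPUTS

### A. From Polynomials to Inputs

*Lemma 2:* Let $Y(q)$ be a real $n\times n$ matrix polynomial that is unitary for $|q|=1$, with $Y(1)=I$ and $\det Y=q^N$. Then $Y$ is a product of $N$ factors $I-(1-q)xx'$ with real unit vectors $x$.

*Proof:* If $N=0$, then $Y^{-1}(q)=Y'(1/q)$ is a polynomial in $q$, so $Y$ is constant and equals $I$. If $N>0$, choose a real unit vector $x$ with $Y(0)x=0$. Then $Y(q)[I-xx'+q^{-1}xx']$ is a polynomial satisfying the hypotheses with $N-1$ in place of $N$. The bracket is the inverse of $I-(1-q)xx'$, so the result follows by induction. □

Now take $n=2$. Let $a(q)=a(1/q)$ be a real Laurent polynomial of degree at most $m$ such that

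$$a(1)=1,\qquad |a(q)|\le1\ \text{ for }|q|=1.\tag{13}$$

By the Fejér–Riesz theorem, $1-a^2=v(q)v(1/q)$ for a real polynomial $v$ of degree at most $2m$. Put $P=q^ma$. The matrix

$$Y(q)=\begin{pmatrix}P(q)&-q^{2m}v(1/q)\\ v(q)&P(q)\end{pmatrix}$$

satisfies Lemma 2 with $N=2m$. It is therefore the fundamental matrix over one period of an input of period $2m$. Its eigenvalues are $P\pm\sqrt{P^2-q^{2m}}$. For real $q$ its spectral radius thus satisfies

$$\max(|P|,|q|^m)\le\sigma\le2\max(|P|,|q|^m).\tag{14}$$

### B. Approximation by All-Pass Functions

Let $f\le c$ be a potential with measure $\nu$, and let $0<\eta<1$. Define

$$C_\lambda=\frac{\mu^2-2\mu\lambda\cos\eta+\lambda^2}{\mu^2+2\mu\lambda\cos\eta+\lambda^2}.$$

As a function of $q$, this is a real Blaschke product of degree two. It is positive on $[-1,1]$ and equals one at $q=1$. Let $\nu_\eta$ be the restriction of $\frac12(\cos\eta)^2\nu$ to $[\eta,1/\eta]$, and put

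$$f_\eta=-\int\ln C_\lambda\,d\nu_\eta(\lambda).$$

For $\mu>0$ the function $-\frac12\ln C_\lambda$ increases to $g(\mu,\lambda)$ as $\eta\downarrow0$. Hence $f_\eta$ is continuous on $0\le K\le2$, and $f_\eta\uparrow f$.

Approximate $\nu_\eta$ weakly by measures $(n\ell)^{-1}\sum_i\delta_{\lambda_i}$ on $[\eta,1/\eta]$, where $\ell$ is a large integer. Put

$$B=\prod_iC_{\lambda_i},\qquad \phi=-\frac1{n\ell}\ln B .$$

Because $\ln C_\lambda$ is jointly continuous in $\lambda$ and $q\in[-1,1]$, for all large $\ell$ we can arrange that

$$|\phi-f_\eta|\le\eta,\qquad 0\le K\le2.\tag{15}$$

When $n=2$ and $f$ is admissible we also need to control $\dot B=dB/dq$ on the unit circle. There $\mu=iy$ and $|d\mu/dq|=(1+y^2)/2$, so

$$|\dot C_\lambda|=\sum_\pm\frac{(1+y^2)\lambda\cos\eta}{\lambda^2+y^2\pm2\lambda y\sin\eta}\le\frac{2\lambda(1+y^2)}{(\lambda^2+y^2)\cos\eta}.$$

By (11), $\int|\dot C_\lambda|\,d\nu_\eta\le\frac12\cos\eta<\frac12$ on the circle. Also $\dot C_\lambda(1)=2\cos\eta/\lambda$. For Blaschke products $|\dot B|=\sum_i|\dot C_{\lambda_i}|$ on the circle, and $|\dot C_\lambda|$ is jointly continuous. We may therefore require in addition that

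$$\max_{|q|=1}|\dot B|<\ell,\qquad\left|\frac{\dot B(1)}{2\ell}-(\cos\eta)^3\int_{[\eta,1/\eta]}\frac{d\nu}\lambda\right|\le\eta.\tag{16}$$

### C. Periodic Inputs: $n=2$

Fix $B$ and $\ell$ satisfying (15) and (16). Let $m=\ell k$ with $k$ large. The constants implied below do not depend on $k$.

On the unit circle the radial derivative of $\ln|B|$ equals $|\dot B|$. By (16) there are $R>1$ and $\gamma<1$ such that $B$ is analytic for $|q|\le R$ and $|B|\le\gamma R^\ell$ for $|q|=R$. Let $S$ be the Taylor polynomial of $B^k$ of degree $m$. Cauchy's estimates give

$$B^k=S+q^mE,\qquad E(q)=\sum_{i\ge1}\epsilon_iq^i,\qquad|\epsilon_i|\le\gamma^kR^{-i}.$$

Define

$$a(q)=\Big(1-\frac1k\Big)\left\{\frac{q^{-m}S(q)+q^mS(1/q)}2+E(1)\right\}+\frac{(1+q)^2}{4kq}.$$

For $q=e^{i\theta}$ write $q^{-m}B^k=e^{i\psi(\theta)}$ with $\psi(0)=0$. Then

$$a=\Big(1-\frac1k\Big)\Big\{\cos\psi+\sum_{j\ge1}\epsilon_j(1-\cos j\theta)\Big\}+\frac1k-\frac{1-\cos\theta}{2k}.\tag{17}$$

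The sum is $O(\gamma^k)(1-\cos\theta)$, because $1-\cos j\theta\le j^2(1-\cos\theta)$. Hence (13) holds for large $k$, and Section III-A supplies an input of period $2m$.

We now compute its rate. The polynomial $q^mS(1/q)$ is bounded by $1+O(\gamma^k)$ on the unit circle, and so also inside it. Consequently, for $-1<q<1$ and large $k$,

$$\left|P-\tfrac12(1-k^{-1})B^k\right|\le\left[\tfrac12+O(\gamma^k)+k^{-1}\right]|q|^{m-1}\le|q|^{m-1}.$$

Combining this with (14) and $\sigma\le1$ gives

$$|q|^m\le\sigma\le3\max(B^k,|q|^{m-1}),\qquad \tfrac14B^k\le\sigma+|q|^{m-1}\le2\sigma^{(m-1)/m}.$$

Since $b=-(2m)^{-1}\ln\sigma$ and $B^k=e^{-2m\phi}$,

$$\frac{m-1}m\min\Big(\phi,\frac c2\Big)-\frac{\ln3}{2m}\le b\le\min\Big(\frac{m\phi+\frac12\ln8}{m-1},\frac c2\Big).$$

The function $\phi$ is bounded, so $b\to\min(\phi,c/2)$ uniformly on $(0,2)$ as $k\to\infty$. By (15) and $f_\eta\le c/2$, this limit is within $\eta$ of $f_\eta$.

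For the mixing constant, (17) gives

$$J\triangleq-\frac{d^2a}{d\theta^2}\Big|_{\theta=0}=\Big(1-\frac1k\Big)\big(m-k\dot B(1)\big)^2+O(1).$$

Thus $0<J<m^2$ for large $k$. At $q=e^{-\tau}$ we have $a=1+J\tau^2/2+O(\tau^4)$ and $\sigma=q^m(a+\sqrt{a^2-1})$. By Proposition 1,

$$\alpha=\lim_{K\to0}\frac bK=\frac12-\frac{\sqrt J}{2m}>0,$$

and this tends to $\dot B(1)/2\ell$ as $k\to\infty$.

Now let $\eta_j\downarrow0$, and for each $j$ take $k$ large enough. We obtain periodic mixing inputs $x_j$ whose rates $b^{(j)}$ are bounded and satisfy $|b^{(j)}-f_{\eta_j}|\le2\eta_j$ on $(0,2)$. By (16), their mixing constants tend to $A(f)$. Thus $b^{(j)}\to f$ at every gain.

By Dini's theorem the convergence is uniform on compact sets where $f$ is finite and continuous. If $f$ is bounded and continuous, (6) extends it continuously to $[0,2]$, and the convergence is uniform throughout.

### D. Exact Realization: $n=2$

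Let $N_j$ be the period of $x_j$, and put $\sigma_j=\exp(-N_jb^{(j)})$. For $K=1$ in the plane, $\|Y(t,0)\|$ is the product of the numbers $|x'(s)x(s+1)|$, $0\le s\le t-2$. Likewise $\sigma_j$ is the cyclic product of these numbers over a period. Since $b^{(j)}(1)<\infty$, consecutive vectors of $x_j$ are never orthogonal.

Rotating $x_j$ does not change its rate. We may thus assume that the first vector of $x_j$ is not orthogonal to the last vector in the period of $x_{j-1}$.

Form one input from $k_1$ periods of $x_1$, then $k_2$ periods of $x_2$, and so on. Put $t_j=\sum_{i\le j}k_iN_i$ and

$$\Gamma_j=-\sum_{s<t_{j-1}}\ln|x'(s)x(s+1)|.$$

The number $\Gamma_j$ is finite and does not depend on $k_j$. Choose $k_j$ so large that

$$t_j\ge j\,(t_{j-1}+N_j+N_{j+1}+\Gamma_j).\tag{18}$$

We have $\|Y(t_j,0)\|\ge\sigma_j^{k_j}|q|^{t_{j-1}}$ if $K\ne1$, and $\|Y(t_j,0)\|\ge\sigma_j^{k_j}e^{-\Gamma_j}$ if $K=1$. In both cases (18) gives $u_{0,t_j}\le b^{(j)}+o(1)$. Hence $\bar b\le f$.

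For the opposite inequality, the Schur triangular form shows that the $k$th power of a $2\times2$ contraction with spectral radius $\sigma$ has norm at most $(k+1)\sigma^{k-1}$. Let $t_j\le t<t_{j+1}$. Apply this bound to the complete periods of $x_j$ and of $x_{j+1}$ that precede $t$. It yields

$$-\ln\|Y(t,0)\|\ge(t-t_{j-1}-N_j-2N_{j+1})\min(b^{(j)},b^{(j+1)})-2\ln(t+1).$$

By (18) the first factor is at least $t(1-2/j)$. Hence $\bar b\ge f$.

### E. Longer Filters and Delay Lines

If $f$ is admissible for $n$, then $nf/2$ is admissible for two coefficients. It therefore suffices to convert a planar input into one in $R^n$ whose rate is $2/n$ times as large. By Proposition 1 the mixing constant then scales by the same factor.

Embed the planar input in the first two coordinates. After every two of its vectors insert the remaining $n-2$ coordinate vectors. If $Y_2$ is the planar fundamental matrix, then

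$$Y(nN,0)=Y_2(2N,0)\oplus q^NI,\qquad\|Y_2(2N,0)\|\ge|q|^N.$$

Since $\|Y(t,0)\|$ is nonincreasing in $t$, the rate $\bar b$ is multiplied by $2/n$. So is $b$ for a periodic input.

A *delay-line input* is the normalization of $[\xi(t),\xi(t-1),\dots,\xi(t-n+1)]'$ for a scalar signal $\xi$. Take one of the periodic planar inputs of Section III-C and write its vectors as $(\cos\theta_t,\sin\theta_t)'$, $0\le t<N$. Its spectral radius is positive on $0\le K\le2$. A small perturbation therefore changes $b$ uniformly little, and it changes $\alpha$ little. So we may assume that no two of the vectors are orthogonal.

Then $h(\omega)=\sum_{t<N}\ln|\cot(\theta_t+\omega)|$ is continuous with values in $[-\infty,\infty]$, and $h(\omega+\pi/2)=-h(\omega)$. Choose $\omega$ with $h(\omega)=0$, and define

$$\zeta(-1)=1,\qquad\zeta(t)=\zeta(t-1)\cot(\theta_t+\omega).$$

This signal never vanishes and satisfies $\zeta(t+N)=\pm\zeta(t)$. The vector $[\zeta(t),\zeta(t-1)]'$ is parallel to the planar input rotated by $\omega$.

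For $n=2p$, put $\xi(pt)=\zeta(t)$ and set the other samples to zero. At time $pt+i$, $0\le i<p$, the delay line holds $\zeta(t)$ at tap $i$, holds $\zeta(t-1)$ at tap $i+p$, and is zero elsewhere. The filter splits into $p$ copies of the planar filter, each updated once in $p$ steps. Its rate is therefore $2/n$ times the planar rate. We summarize the section as follows.

*Proposition 2:* Let $f$ be admissible.

i) There are periodic mixing inputs whose rates converge to $f$ at every $K\in(0,2)$ and whose mixing constants converge to $A(f)$. The convergence is uniform on compact sets where $f$ is finite and continuous, and on $(0,2)$ if $f$ is bounded and continuous. If $n$ is even, the inputs may be taken to be delay-line inputs driven by periodic signals.

ii) There is an input for which $\bar b(K)=f(K)$ at every $K\in(0,2)$.

## IV. THE FASTER MODES

### A. Necessary Conditions

For an input of period $N$, order the eigenvalues of $Y(N,0)$ by decreasing modulus. Their negative logarithmic moduli, divided by $N$, are the *modal rates* $\chi_1\le\dots\le\chi_n$. Put $f_j=\chi_1+\dots+\chi_j$. Then

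$$f_0=0,\qquad f_n=c,\qquad j\mapsto f_j(K)\text{ is finite and convex for }K\ne1.\tag{19}$$

These conditions imply $f_j\le jc/n$.

By the spectral radius formula, $f_j$ is the increasing limit of the superharmonic functions $-(2^kN)^{-1}\ln\|\wedge^jY(2^kN,0)\|$, where $\wedge^j$ is the $j$th exterior power. Lemma 1 shows that each $f_j$ is a potential.

### B. Sufficiency

The converse rests on the following lemma, which is proved in the Appendix.

*Lemma 3:* Let $p(z)=z^n+e_1(q)z^{n-1}+\dots+e_{n-1}(q)z+q^N$, where the $e_j$ are real polynomials. Suppose that $p$ has $n$ distinct roots of modulus one whenever $|q|=1$. Then $p$ is the characteristic polynomial of a real matrix polynomial $Z(q)$ that is unitary for $|q|=1$.

Let $f_1,\dots,f_{n-1}$ be potentials satisfying (19). Apply (15) to each of them with a common $\ell$, obtaining $B_j$ and $\phi_j$. Put $m=\ell k$.

Let $S_j$ be the Taylor polynomial of $B_j^k$ of degree $jm-1$. Its coefficients have modulus at most one. By Schwarz's lemma, for $|q|\le1$,

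$$|S_j|\le jm,\qquad|B_j^k-S_j|\le(jm+1)|q|^{jm}.$$

With $E_j=(1-q)S_j$ and $\epsilon=1/(4n^2m)$, define

$$e_j(q)=\epsilon\,[E_j(q)+q^{nm}E_{n-j}(1/q)],\quad1\le j<n,$$

and put $e_0=1$, $e_n=q^{nm}$. For $1\le j<n$ and $|q|\le1$ we then have $e_j(1)=0$, $|e_j|\le1/n$, and

$$|e_j-\epsilon KB_j^k|\le|q|^{jm}.\tag{20}$$

Let $p(z)=\sum_je_jz^{n-j}$. For $|q|=1$ and $z=q^me^{i\theta}$,

$$q^{-nm}e^{-in\theta/2}p(z)=2\cos\frac{n\theta}2+\sum_{j=1}^{n-1}e_jq^{-jm}e^{i(n/2-j)\theta}.$$

The sum is real, because $e_{n-j}(q)=q^{nm}e_j(1/q)$, and it has modulus less than one. The right side therefore alternates in sign at $\theta=0,2\pi/n,\dots,2\pi$. So Lemma 3 applies.

At $q=1$ we have $p=z^n+1$, whence $Z(1)^{2n}=I$. By Lemma 2, $Z^{2n}$ is the fundamental matrix over one period of an input of period $2n^2m$. Let $z_1,\dots,z_n$ be the roots of $p$ in order of decreasing modulus, and put $M_j=|z_1\cdots z_j|$. The partial sums of the modal rates of this input are

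$$\hat f_j=-(nm)^{-1}\ln M_j.$$

Fix a gain $K\ne1$, and let $\Delta=\max_{1\le j<n}|\phi_j(K)-f_j(K)|$. We have $|e_j|\le2^nM_j$ and $|q|^{jm}\le M_j$. Hence (20) gives $\epsilon KB_j^k\le(2^n+1)M_j$, and so

$$\hat f_j\le f_j+\Delta+\frac1{nm}\ln\frac{2^n+1}{\epsilon K}.\tag{21}$$

In the other direction, (20) and $f_i\le ic/n$ give $|e_i|\le2e^{-nm(f_i-\Delta)}$ for $0\le i\le n$. For any $\rho>0$, Jensen's formula gives

$$M_j\rho^{n-j}\le\prod_i\max(\rho,|z_i|)\le\max_{|z|=\rho}|p(z)|\le2\sum_{i=0}^ne^{-nm(f_i-\Delta)}\rho^{n-i}.$$

Take $\rho=e^{-nm(f_j-f_{j-1})}$. By convexity, the term with $i=j$ is the largest. Therefore

$$\hat f_j\ge f_j-\Delta-\frac{\ln(2n+2)}{nm}.\tag{22}$$

As $\eta\to0$, $\Delta$ tends to zero at every $K\ne1$. Letting $m\to\infty$ at the same time, we obtain the following from (21) and (22).

*Proposition 3:* For a periodic input, the partial sums $f_j$ of the modal rates are potentials satisfying (19). Conversely, given potentials $f_1,\dots,f_{n-1}$ satisfying (19), there are periodic inputs whose $j$th modal rates converge to $f_j-f_{j-1}$, for every $j$ and every $K\ne1$ in $(0,2)$.

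## V. DEPENDENCE OF THE RATE ON THE LOOP GAIN

### A. How Fast the Rate Can Fall Off

Suppose $b\ge\beta>0$ on an interval $\mu_1\le\mu\le\mu_2$, where $0<\mu_1<\mu_2<\infty$. Put $\kappa=\mu_1/\mu_2$ and

$$F(s)=\int_0^s\frac{dv}{\sqrt{(1-v^2)(1-\kappa^2v^2)}}.$$

The Schwarz–Christoffel map $F(\mu/\mu_1)$ takes the first quadrant onto a rectangle. The imaginary axis goes to the side $\operatorname{Re}F=0$, and $[\mu_1,\mu_2]$ goes to the side $\operatorname{Re}F=F(1)$. The rest of the positive axis goes to the horizontal sides.

By reflection, $\Omega=\operatorname{Re}F(\mu/\mu_1)/F(1)$ extends to a continuous function on the right half-plane that is harmonic off $[\mu_1,\mu_2]$. It equals one on that interval and vanishes on the imaginary axis and at infinity. On the positive axis,

$$\Omega(\mu)=\frac{F\big(\min\{\mu/\mu_1,\;1,\;\mu_2/\mu\}\big)}{F(1)}.\tag{23}$$

By Section II-B, $b$ is nonnegative and superharmonic on the half-plane. The minimum principle gives $b\ge\beta\Omega$. Dividing by $K$ and letting $K\to0$ gives $\alpha\ge\beta/(2\mu_1F(1))$.

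Conversely, suppose only that $\beta\le c/n$ on the interval, as (6) requires. Then $\beta\Omega\le c/n$ everywhere, again by the minimum principle. Also $\beta\Omega$ is superharmonic, since it attains its maximum on the interval and is harmonic elsewhere. By Lemma 1 it is admissible. It is bounded and continuous, so Proposition 2 applies to it.

*Proposition 4:* If an input has $b\ge\beta>0$ on $[\mu_1,\mu_2]$, then

$$b(\mu)\ge\beta\,\Omega(\mu)\ \text{ for all }\mu>0,\qquad\alpha\ge\frac\beta{2\mu_1F(1)}.\tag{24}$$

For every $\beta>0$ compatible with (6) on that interval, there are periodic mixing inputs whose rates tend uniformly to $\beta\Omega$ and whose mixing constants tend to $\beta/(2\mu_1F(1))$. Thus neither bound can be improved.

For an octave, $\mu_2=2\mu_1$, we have $F(1)=1.685\ldots$. Since $F(s)\ge s$,

$$b(\mu)\ge0.59\,\beta\min\{\mu/\mu_1,\;1,\;\mu_2/\mu\}.$$

Recall that $\mu\approx K/2$ for small gains. So a rate held over an octave falls off no faster than linearly below the octave and inversely above it.

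The second bound in (24) concerns the method of averaging, which predicts the rate $\alpha K\approx2\alpha\mu$. It is shown in [1] that this prediction can be much too optimistic. By (24) it can be much too pessimistic only on a narrow band. If $\beta=2\alpha\mu_1H$, then $F(1)\ge H$. As $\kappa\to1$ we have $F(1)=\ln(4/\sqrt{1-\kappa^2})+o(1)$. Hence

$$1-(\mu_1/\mu_2)^2\le(16+o(1))\,e^{-2H},\qquad H\to\infty .$$

### B. Where the Best Gain Can Lie

Narrow peaks do occur. Choose gains $K_1,\dots,K_d$ in $(0,2)$, with corresponding values $\lambda_1,\dots,\lambda_d$ of $\mu$. For $\beta,\delta>0$ put

$$f=\min\Big\{\delta\sum_ig(\cdot,\lambda_i),\ \frac cn,\ \beta\Big\}.$$

A minimum of superharmonic functions is superharmonic, so $f$ is admissible by Lemma 1. It is bounded and continuous, and $f(K_i)=\min\{c(K_i)/n,\beta\}$. As $\delta\to0$, $f$ tends to zero uniformly away from the $K_i$, and $A(f)\le\delta\sum_i\lambda_i^{-1}\to0$. Proposition 2 gives the following.

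*Proposition 5:* For any $K_1,\dots,K_d\in(0,2)$ and any $\beta,\epsilon>0$, there is a periodic input with $0<\alpha<\epsilon$ such that

$$b(K_i)>\min\Big\{-\frac1n\ln|1-K_i|,\ \beta\Big\}-\epsilon,\qquad i=1,\dots,d,$$

while $b(K)<\epsilon$ whenever $K$ is at distance at least $\epsilon$ from every $K_i$. For even $n$ it may be taken to be a delay-line input.

Thus the best gain can lie arbitrarily near any point of $(0,2)$, and a local search over $K$ can miss it. The gains $K$ and $2-K$ reduce the norm equally in a single step, as noted in [1]. Nevertheless, for any $K\ne1$, the ratio of their asymptotic rates can be arbitrarily large or arbitrarily small.

## APPENDIX
## PROOF OF LEMMA 3

For $|q|=1$, let $z_1,\dots,z_n$ be the roots of $p$, and let $V$ be the Vandermonde matrix with entries $z_i^k$, $0\le k<n$. Let $G(q)$ be the companion matrix of $p$, arranged so that $VG=\operatorname{diag}(z_i)V$. It is a real polynomial in $q$.

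The matrix $Q=V^*V$ has entries $\sum_iz_i^{\,l-k}$. These power sums are real Laurent polynomials in $q$, because the product of the roots is $\pm q^N$. The roots are distinct and have modulus one, so on the unit circle $Q$ is positive definite and

$$G^*QG=Q.\tag{A1}$$

We use the matrix Fejér–Riesz theorem [16]. It states that a matrix Laurent polynomial that is positive definite on the unit circle equals $W^*W$ there, where $W$ is a matrix polynomial invertible on the closed unit disk. The factor is unique if $W(0)$ is required to be positive definite. Apply this to $Q$. Since $Q$ has real coefficients, $\overline{W(\bar q)}$ is a factor with the same properties. By uniqueness, $W$ has real coefficients.

Put $Z=WGW^{-1}$. This is a real rational matrix with characteristic polynomial $p$ and no poles in $|q|\le1$. By (A1) it is unitary on the unit circle, so

$$Z(q)=[Z^{-1}(1/q)]'\tag{A2}$$

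identically. Since $\det Z=\pm q^N$, the only possible pole of $Z^{-1}$ in the closed disk is at zero. By (A2), $Z$ has no finite pole outside the disk. Hence $Z$ is a polynomial. □
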